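\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{A Short Complexity Proof for an Adaptive Augmented Lagrangian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and O'Neill recently bounded the worst-case complexity of an Augmented Lagrangian method that takes full dual steps and raises its penalty only when the constraint violation fails to contract. We give a shorter proof. One inequality, true on both branches of the penalty rule, shows that the constraint violations have a bounded sum. A single telescoping sum then counts the proximal gradient steps of the whole run and gives $\cO(\epsilon^{-3})$, without logarithmic factors. The same sum leads to self-contained proofs of the stochastic bounds, with a better dependence on the failure probability. Some details of the original statements need correction, which we show by counterexamples.
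\end{abstract}

\section{Introduction}
The problem studied in this paper is
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x)+g(x)\quad\text{s.t.}\quad c(x)=0,
\end{equation}
where $f:\R^n\to\R$ and $c:\R^n\to\R^m$ are continuously differentiable and $g$ is proper, closed and convex. Either $f$ alone, or both $f$ and $c$, may be expectations. An Augmented Lagrangian method approximately minimizes $\cL_\beta(\cdot,y)+g$, where
\[
\cL_\beta(x,y)=f(x)+y^Tc(x)+\tfrac{\beta}{2}\|c(x)\|^2,
\]
and then updates the multiplier $y$ and the penalty $\beta$. Its goal is an \emph{$\epsilon$-stationary pair}:
\begin{equation}\label{eq:stationary}
\dist\bigl(-\nabla_x\cL_0(x,y),\partial g(x)\bigr)+\|c(x)\|\le\epsilon .
\end{equation}

Liu and O'Neill \cite{LO} analyze a version with an adaptive penalty and the classical dual stepsize. Their central bound is $\tO(\epsilon^{-3})$ proximal gradient steps \cite[Theorem 5.8]{LO}, and its proof passes through six lemmas and an outer-loop theorem. They first bound how long the penalty can stay constant. From this they deduce a minimum growth rate for the penalty, and from that a bound on the initial gap of each subproblem. Finally they multiply the cost of the worst subproblem by the number of subproblems.

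This chain can be avoided. For a constant $C$, every iteration satisfies
\begin{equation}\label{eq:key}
\|c(x_{k+1})\|\le\tau\|c(x_k)\|+C\Bigl(\frac1{\beta_k}-\frac1{\beta_{k+1}}\Bigr),
\end{equation}
where $\tau<1$ is the contraction factor in the penalty rule. Hence $\sum_k\|c(x_k)\|=\cO(1)$. An update of $(y,\beta)$ raises the Augmented Lagrangian by $\cO(\|c(x_{k+1})\|)$, so all updates together raise it by $\cO(1)$. A step whose residual is still of order $\epsilon$ or more lowers it by $\Omega(\epsilon^3)$. There can be only $\cO(\epsilon^{-3})$ such steps.

\textbf{Contributions}: Theorem~\ref{thm:det} proves the deterministic bound in this way, from Lemmas~\ref{lem:sum} and~\ref{lem:step}. It needs no count of outer iterations, no growth rate for the penalty and no complexity estimate for an individual subproblem. It also shows that adaptivity costs no logarithmic factor. Theorems~\ref{thm:outer} and~\ref{thm:stoch} cover the outer-loop and stochastic results of \cite{LO}. No convergence theorem is quoted in any proof.

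Our statements differ from the printed ones in the following respects.
\begin{itemize}
\item The proofs in \cite{LO} take the inner tolerances to be $\Omega(\epsilon)$ and to reach $\epsilon/2$ within $\cO(\log\epsilon^{-1})$ iterations. We state these conditions explicitly. Theorem~\ref{thm:det} needs only the first.
\item The stepsize in \cite{LO} is the reciprocal of a Lipschitz constant, but the printed value of that constant can be too small (Example~\ref{ex:step}). Theorem~\ref{thm:det} covers the printed value whenever it is a Lipschitz constant, and supplies a value of the same order that always works.
\item The explicit outer iteration count needs an off-by-one correction, which leaves its order unchanged.
\item The stochastic gradient result \cite[Theorem 5.13]{LO} fails as printed (Examples~\ref{ex:mono} and~\ref{ex:res}). We prove its bounds, under the same assumptions, for the corrected inner loop of Section~\ref{sec:inner}.
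\end{itemize}

\section{Related Work}
For the quadratic penalty method with a fixed schedule, Goyens and Grapiglia \cite{GG} obtain $\tO(\epsilon^{-3})$ under a local regularity condition and a nearly feasible start. They derive their Lipschitz constants on sublevel sets, as we do.

Among Augmented Lagrangian methods, those of Sahin et al.\ \cite{Sahin} and Li et al.\ \cite{Li21} use fixed penalty schedules and short dual steps, and the latter attains $\tO(\epsilon^{-3})$. The estimate $\|c(x_{k+1})\|=\cO(1/\beta_k)$ comes from \cite{Sahin}. The adaptive rule and projected multipliers are those of ALGENCAN \cite{ABMS}. Birgin and Mart\'inez \cite{BM} count its outer iterations by bounding the runs of constant penalty; see \cite{BDM} for an extension. Theorem~\ref{thm:outer} is that argument, as adapted in \cite{LO}. The closest work is \cite{LO} itself, where versions of the elementary estimates \eqref{eq:phi}, \eqref{eq:jump} and \eqref{eq:L} also appear. What we add is \eqref{eq:key} and the resulting count over the whole run, which we have not seen elsewhere.

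For stochastic problems, Lu et al.\ \cite{Lu} treat deterministic constraints, and Li et al.\ \cite{Li23} treat stochastic ones. We use the gradient estimator of \cite{Li23} and its idea of a postprocessing step. Our inner-loop estimates adapt known techniques: the perturbed descent inequality \cite{GLZ}, the Moreau envelope argument of Davis and Drusvyatskiy \cite{DD}, stopping on exit from a sublevel set \cite{LQ}, and the variance recursion of STORM and PStorm \cite{CO,XX}. Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llccc@{}}
\toprule
\textbf{Objective}&\textbf{Constraint}&\textbf{Assumptions}&\textbf{Stated in \cite{LO}}&\textbf{Proved here}\\
\midrule
Deterministic&Deterministic&1, 2&$\tO(\epsilon^{-3})$&$\cO(\epsilon^{-3})$\\
Stochastic&Deterministic&1--4&$\tO(\delta^{-2}\epsilon^{-6})$&$\tO(\delta^{-1}\epsilon^{-5})$\\
Stochastic&Stochastic&1--4&$\tO(\delta^{-2}\epsilon^{-7})$&$\tO(\delta^{-1}\epsilon^{-7})$\\
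Stochastic&Deterministic&1--5&$\tO(\delta^{-3/2}\epsilon^{-4})$&$\tO(\delta^{-1}\epsilon^{-4})$\\
Stochastic&Stochastic&1--5&$\tO(\delta^{-3/2}\epsilon^{-5})$&$\tO(\delta^{-1}\epsilon^{-5})$\\
\bottomrule
\end{tabular}
\caption{Oracle complexity. The stochastic bounds hold with probability at least $1-\delta$.}\label{tab}
\end{table}

\section{Preliminaries}
\subsection{Notation}
Norms are Euclidean or spectral, and $J$ is the Jacobian of $c$. We write $\prox_{\alpha g}(p)=\arg\min_u\{g(u)+\|u-p\|^2/(2\alpha)\}$. This map is nonexpansive, and $z=\prox_{\alpha g}(p)$ holds exactly when $(p-z)/\alpha\in\partial g(z)$. In asymptotic statements $\epsilon\le1/2$, implied constants do not depend on $\epsilon$ or $\delta$, and $\tO$ hides powers of $\log\epsilon^{-1}$.

\subsection{Assumptions}
The assumptions and their numbering follow \cite{LO}. The first two are in force throughout. Neither $c$ nor $\dom g$ has to be bounded.

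\begin{assumption}[Smoothness and Boundedness]\label{as:smooth}
The maps $\nabla f$, $J$, $c$ are Lipschitz with positive constants $L_f$, $L_J$, $L_c$. On $\R^n$ we have $\|\nabla f\|\le\lambda_f$, $\|J\|\le\lambda_J$ and $f+g\ge F_{\min}$.
\end{assumption}

\begin{assumption}[Regularity]\label{as:reg}
For a constant $\nu>0$, each outer iterate satisfies
\[
\nu\|c(x_{k+1})\|\le\dist\bigl(-J(x_{k+1})^Tc(x_{k+1}),\ \partial g(x_{k+1})/\beta_k\bigr).
\]
\end{assumption}

In the remaining assumptions $x,z\in\dom g$ are arbitrary, and $\xi_1,\xi_2$ are independent copies of $\xi$.

\begin{assumption}[Stochastic Oracle]\label{as:oracle}
One call at $x$ draws a fresh $\xi$ and returns $\nabla f(x,\xi)$, $c(x,\xi)$ and $J(x,\xi)$.
\end{assumption}

\begin{assumption}[Unbiasedness and Bounded Variance]\label{as:var}
These three estimates are unbiased. The mean squared error of $\nabla f(x,\xi)$ is at most $\sigma_f^2$, where $\sigma_f>0$. Those of $J(x,\xi)$ and $J(x,\xi_1)^Tc(x,\xi_2)$ are at most $\sigma_c^2$, where $\sigma_c=0$ for deterministic constraints.
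\end{assumption}

\begin{assumption}[Mean-squared Smoothness]\label{as:mss}
We have $\E\|\nabla f(x,\xi)-\nabla f(z,\xi)\|^2\le L_f^2\|x-z\|^2$. The same bound holds with $L_J$ for $J(\cdot,\xi)$ and for $J(\cdot,\xi_1)^Tc(\cdot,\xi_2)$.
\end{assumption}

\section{Algorithm}
\subsection{Main Algorithm}
Algorithm~\ref{alg:main} is the method of \cite{LO}, written with the abbreviations
\[
h_k=\cL_{\beta_k}(\cdot,y_k),\qquad R_k(x)=\dist(-\nabla h_k(x),\partial g(x)),\qquad a_k=\|c(x_k)\|.
\]

\begin{algorithm}[h]
\caption{Adaptive Augmented Lagrangian Method \cite{LO}}\label{alg:main}
\begin{algorithmic}[1]
\Require $\epsilon,\beta_1,y_{\max}>0$; $x_1\in\dom g$; $y_1\in\R^m$; $\gamma>1$; $\tau\in(0,1)$; positive tolerances $\eta_k'\downarrow0$.
\For{$k=1,2,\dots$}
\State Find $x_{k+1}$ with $R_k(x_{k+1})\le\eta_k:=\min\{1/\beta_k,\eta_k'\}$.
\State Set $\hat y_{k+1}=y_k+\beta_kc(x_{k+1})$. If $R_k(x_{k+1})+a_{k+1}\le\epsilon$, return $(x_{k+1},\hat y_{k+1})$.
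\State Set $\beta_{k+1}=\beta_k$ if $a_{k+1}\le\tau a_k$, and $\beta_{k+1}=\gamma\beta_k$ otherwise.
\State Let $y_{k+1}$ be the projection of $\hat y_{k+1}$ onto $[-y_{\max},y_{\max}]^m$.
\EndFor
\end{algorithmic}
\end{algorithm}

The stopping test is exactly \eqref{eq:stationary}, because $\nabla h_k(x_{k+1})=\nabla_x\cL_0(x_{k+1},\hat y_{k+1})$. Let $K\le\infty$ be the number of outer iterations begun. Let $\bar y$ be a constant bounding every $\|y_k\|$, for example $\max\{\|y_1\|,\sqrt m\,y_{\max}\}$.

\subsection{Inner Loop Solver for Stochastic Problems}\label{sec:inner}
Stochastic subproblems are solved by trials of growing length. As in \cite{LO}, each candidate is checked with exact values and derivatives. These \emph{full evaluations} are counted separately from stochastic oracle calls.

\begin{algorithm}[h]
\caption{Stochastic Inner Loop at Outer Iteration $k$}\label{alg:inner}
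\begin{algorithmic}[1]
\Require Constants $T_0\ge1$ and $r>1$; a counter $p$, initially $0$ and retained between calls.
\State Run a trial of $T_p=\lceil r^pT_0\rceil$ stochastic steps from $x_k$, producing a candidate $z$.
\State If $R_k(z)\le\eta_k$ and $(h_k+g)(z)\le(h_k+g)(x_k)+1$, return $x_{k+1}=z$.
\State Otherwise increase $p$ by one and go to step 1.
\end{algorithmic}
\end{algorithm}

There are two corrections to \cite[Algorithm 2]{LO}. The value test allows an increase of $1$, and a stochastic gradient trial will end with one exact proximal gradient step. Examples~\ref{ex:mono} and~\ref{ex:res} show that neither can be omitted. The first trial length for each $k$ is an input in \cite{LO}, and we choose it by retaining $p$. The trials are specified in Section~\ref{sec:stoch}.

\section{Convergence Analysis}
\subsection{Outer-loop Complexity Result}
The results of this subsection hold for any inner solver. Define the constants
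\[
B=\frac{\lambda_f+\lambda_J\bar y+1/\beta_1}{\nu},\qquad C=\frac{\gamma B}{\gamma-1},\qquad S=\frac{a_1+C/\beta_1}{1-\tau}.
\]

\begin{lemma}\label{lem:sum}
Throughout Algorithm~\ref{alg:main},
\[
\text{(i) }\ \beta_ka_{k+1}\le B,\qquad
\text{(ii) }\ \sum_{k\le K}a_k\le S,\qquad
\text{(iii) }\ \beta_k\le\bar\beta:=\max\{\beta_1,\gamma(1+B)/\epsilon\}.
\]
\end{lemma}

\begin{proof}
Since $\nabla h_k=\nabla f+J^Ty_k+\beta_kJ^Tc$, Assumption~\ref{as:reg} and the triangle inequality give
\begin{equation}\label{eq:feas}
\nu\beta_ka_{k+1}\le\lambda_f+\lambda_J\bar y+R_k(x_{k+1})\le\lambda_f+\lambda_J\bar y+1/\beta_k,
\end{equation}
which proves (i). If the penalty is kept, then $a_{k+1}\le\tau a_k$. If it is raised, then $a_{k+1}\le B/\beta_k=C(1/\beta_k-1/\beta_{k+1})$. Thus \eqref{eq:key} holds for all $k<K$. Summing gives $\sum_{k\le j}a_k\le a_1+\tau\sum_{k\le j}a_k+C/\beta_1$ for each finite $j\le K$, which proves (ii). An iteration that does not stop has $\epsilon<\eta_k+a_{k+1}\le(1+B)/\beta_k$, which proves (iii).
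\end{proof}

The next theorem is not needed for the deterministic bound.

\begin{theorem}[Outer-loop Complexity]\label{thm:outer}
Let $N\ge1$ be such that $\eta_k\le\epsilon/2$ for $k\ge N$. Put $c_{\rm big}=\max\{a_1,B/\beta_1\}$, let $\beta_{\rm upper}$ be the positive solution of $1/\beta+(\lambda_f+\lambda_J\bar y+1/\beta)/(\nu\beta)=\epsilon$, and set
\[
M=\Bigl\lceil\max\Bigl\{N,\frac{\log(2c_{\rm big}/\epsilon)}{|\log\tau|}\Bigr\}\Bigr\rceil,\qquad
I=\max\bigl\{0,\lceil\log_\gamma(\beta_{\rm upper}/\beta_1)\rceil\bigr\}.
\]
Algorithm~\ref{alg:main} stops once $a_{k+1}\le\tau a_k$ has held $M$ times in a row. In every case $K\le MI+1$.
\end{theorem}

\begin{proof}
All $a_k$ are at most $c_{\rm big}$. So the last of $M$ consecutive contractions has $k\ge N$ and $a_{k+1}\le\tau^Mc_{\rm big}\le\epsilon/2$, and the algorithm stops. Each penalty value is therefore used at most $M$ times. By \eqref{eq:feas}, an iteration that does not stop has $\beta_k<\beta_{\rm upper}$, which leaves $I$ possible values.
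\end{proof}

The count in \cite[Theorem 5.3]{LO} has the factor $M-1$ and no added $1$. It omits the iterations that raise the penalty and the final iteration, and it equals zero when $M=1$.

\subsection{Deterministic Complexity Result}
We shift each subproblem objective by the same constant. By Young's inequality,
\begin{equation}\label{eq:phi}
\phi_k(x):=h_k(x)+g(x)-F_{\min}+\bar y^2/\beta_1\ \ge\ \tfrac{\beta_1}{4}\|c(x)\|^2\ \ge\ 0 .
\end{equation}
By Lemma~\ref{lem:sum}(i), the change caused by an update of $(y,\beta)$ is
\begin{equation}\label{eq:jump}
\phi_{k+1}(x_{k+1})-\phi_k(x_{k+1})=(y_{k+1}-y_k)^Tc(x_{k+1})+\tfrac{\beta_{k+1}-\beta_k}{2}a_{k+1}^2\le(2\bar y+\gamma B)a_{k+1}.
\end{equation}
Summing and using Lemma~\ref{lem:sum}(ii), we obtain for any inner solver
\begin{equation}\label{eq:budget}
\phi_k(x_k)+\sum_{j<k}\bigl[\phi_j(x_j)-\phi_j(x_{j+1})\bigr]\ \le\ D:=\phi_1(x_1)+(2\bar y+\gamma B)S .
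\end{equation}
The constant $D$ is independent of $\epsilon$.

Call $L$ \emph{valid at} $x\in\dom g$ if $\|\nabla h_k(z)-\nabla h_k(x)\|\le L\|z-x\|$ for all $z\in\dom g$. We have
\[
\nabla h_k(z)-\nabla h_k(x)=\nabla f(z)-\nabla f(x)+(J(z)-J(x))^T(y_k+\beta_kc(x))+\beta_kJ(z)^T(c(z)-c(x)).
\]
Bounding $\|c(x)\|$ by \eqref{eq:phi} shows that
\begin{equation}\label{eq:L}
L_k(\Lambda):=L_f+L_J\bar y+\beta_k\bigl(2L_J\sqrt{\Lambda/\beta_1}+\lambda_JL_c\bigr)\quad\text{is valid wherever }\phi_k\le\Lambda .
\end{equation}
The constant in \cite[Lemma 5.4]{LO} has $c_{\rm big}$ in place of $2\sqrt{\Lambda/\beta_1}$. However, $c_{\rm big}$ bounds $\|c\|$ only at outer iterates.

The following estimate is standard. Its error term $e$ is zero in this subsection.

\begin{lemma}\label{lem:step}
Let $L$ be valid at $x$ and $0<\alpha\le1/L$. Put $x^+=\prox_{\alpha g}(x-\alpha\nabla h_k(x)-\alpha e)$ and $G=(x-x^+)/\alpha$. Then
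\[
R_k(x^+)\le2\|G\|+\|e\|,\qquad \phi_k(x^+)\le\phi_k(x)-\tfrac\alpha4\|G\|^2+\alpha\|e\|^2 .
\]
\end{lemma}

\begin{proof}
The vector $u=G-\nabla h_k(x)-e$ lies in $\partial g(x^+)$, and $\|\nabla h_k(x^+)-\nabla h_k(x)\|\le\|G\|$. This gives the first bound. Convexity of $g$ and integration of $\nabla h_k$ along $[x,x^+]$ give
\[
g(x^+)\le g(x)-\alpha\langle u,G\rangle,\qquad h_k(x^+)\le h_k(x)-\alpha\langle\nabla h_k(x),G\rangle+\tfrac\alpha2\|G\|^2 .
\]
Add these and use $\langle e,G\rangle\le\|e\|^2+\|G\|^2/4$.
\end{proof}

\begin{theorem}[Overall Deterministic Complexity]\label{thm:det}
Let Assumptions~\ref{as:smooth} and~\ref{as:reg} hold. Solve subproblem $k$ by proximal gradient steps of size $1/L_k$ from $x_k$, until $R_k\le\eta_k$. Here $L_k$ is $L_k(D)$, or any other constant valid at the points visited. Then Algorithm~\ref{alg:main} returns an $\epsilon$-stationary pair after at most
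\[
\frac{16D\max_kL_k}{\eta^2}+\frac{2S}{\epsilon}+1
\]
steps in total, where $\eta=\min\{\epsilon/2,\eta_1,\dots,\eta_K\}$. If $\eta_k'=\Omega(\epsilon)$ for $k\le K$ and $L_k=\cO(\beta_k)$, as is true of $L_k(D)$, this total is $\cO(\epsilon^{-3})$.
\end{theorem}

\begin{proof}
First, $K$ is finite. Otherwise $\eta_k\to0$ and, by Lemma~\ref{lem:sum}(ii), $a_k\to0$, so the stopping test would be met.

By Lemma~\ref{lem:step}, a step from a point where $L_k$ is valid lowers $\phi_k$ by at least $R_k(x^+)^2/(16L_k)$. By \eqref{eq:budget}, the current value of $\phi_k$ plus all decreases made so far is at most $D$. By induction over the steps, the current value never exceeds $D$, so $L_k(D)$ is valid at every point visited. Since $\phi_k\ge0$, the decreases of the entire run add up to at most $D$.

Hence at most $16D\max_kL_k/\eta^2$ steps have $R_k(x^+)>\eta$. Any other step ends its subproblem with $R_k(x_{k+1})\le\epsilon/2$. It then either ends the algorithm or has $a_{k+1}>\epsilon/2$, and the latter happens at most $2S/\epsilon$ times by Lemma~\ref{lem:sum}(ii). For the last claim, Lemma~\ref{lem:sum}(iii) gives $L_k=\cO(\epsilon^{-1})$ and $\eta=\Omega(\epsilon)$.
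\end{proof}

\subsection{Stochastic Complexity Results}\label{sec:stoch}
Let Assumptions~\ref{as:smooth}--\ref{as:var} hold, and solve the subproblems by Algorithm~\ref{alg:inner}. We use the tolerance conditions from the proofs in \cite{LO}: Theorem~\ref{thm:outer} applies with a deterministic $N$, and
\begin{equation}\label{eq:tol}
N=\cO(\log\epsilon^{-1}),\qquad \eta_k'=\Omega(\epsilon)\ \text{ for }k\le\bar K:=MI+1 .
\end{equation}
Then $K\le\bar K=\cO(\log^2\epsilon^{-1})$. In this subsection set
\[
\eta=\min\{1,1/\bar\beta,\eta'_{\bar K}\}=\Omega(\epsilon),\qquad \Lambda=D+\bar K,\qquad \theta=\frac1{100\,r\bar K}.
\]
Thus $\eta\le\eta_k$, and both $\Lambda$ and $1/\theta$ are $\tO(1)$. The value test and \eqref{eq:budget} give $\phi_k(x_k)\le D+k-1\le\Lambda-1$.

Fix $k$. With $\zeta=(\xi_1,\xi_2)$, define
\begin{gather*}
\Delta(x,\zeta)=\nabla f(x,\xi_1)+J(x,\xi_1)^T\bigl(y_k+\beta_kc(x,\xi_2)\bigr),\\
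\sigma=\sigma_f+\sigma_c(\bar y+\beta_k),\qquad L=\max\{1,\ \sigma,\ L_k(\Lambda),\ L_f+L_J(\bar y+\beta_k)\}.
\end{gather*}
By independence, $\Delta$ is unbiased for $\nabla h_k$. By Minkowski's inequality its variance is at most $\sigma^2$, and under Assumption~\ref{as:mss} it satisfies $\E\|\Delta(x,\zeta)-\Delta(z,\zeta)\|^2\le L^2\|x-z\|^2$.

A trial of length $T$ starts at $z_0=x_k$ and sets $z_{t+1}=\prox_{\alpha g}(z_t-\alpha v_t)$, using fresh samples. It then draws $t^*$ independently and uniformly from $\{0,\dots,T-1\}$. We treat both methods of \cite{LO}, with the following choices of parameters and output.
\begin{itemize}
\item \emph{Stochastic proximal gradient.} Take $v_t=\Delta(z_t,\zeta_t)$ and $\alpha=\min\{1/(2L),(\theta/(L\sigma^2T))^{1/2}\}$. The candidate is obtained from $z_{t^*}$ by one exact proximal gradient step of size $1/(2L)$.
\item \emph{PStorm} (under Assumption~\ref{as:mss}). Let $v_0$ be the mean of $T$ samples of $\Delta(z_0,\cdot)$, and take
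\begin{gather*}
v_{t+1}=\Delta(z_{t+1},\zeta_{t+1})+(1-\mu)\bigl(v_t-\Delta(z_t,\zeta_{t+1})\bigr),\\
\alpha=\min\Bigl\{\Bigl(\frac{\theta}{\Lambda L^2}\Bigr)^{1/2},\Bigl(\frac{\theta^2}{\Lambda L^2\sigma^2T}\Bigr)^{1/3}\Bigr\},\qquad \mu=\frac{\Lambda\alpha^2L^2}{\theta}\le1 .
\end{gather*}
The candidate is $z_{t^*+1}$.
\end{itemize}
In the next two lemmas we condition on the history before the trial, drop the index $k$ from $h_k,\phi_k,R_k$, and write $e_t=v_t-\nabla h(z_t)$.

\begin{lemma}\label{lem:sgd}
A stochastic proximal gradient trial with $\alpha T\ge\Lambda/(\theta\eta^2)$ is rejected with probability at most $50\theta$.
\end{lemma}

\begin{proof}
For $x\in\dom g$ let $V(x)=\min_u\{\phi(u)+L\|u-x\|^2\}$. Choose a minimizer $\hat x$ measurably and put $\rho=\|x-\hat x\|$. Then $0\le\phi(\hat x)\le V(x)\le\phi(x)$, so $L$ is valid at $\hat x$ if $V(x)\le\Lambda$. The optimality condition for $\hat x$ says that $\hat x=\prox_{\alpha g}(\hat x-\alpha\nabla h(\hat x)+2\alpha L(x-\hat x))$. For $V(x)\le\Lambda$ and any $\alpha\le1/(2L)$, nonexpansiveness therefore gives
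\begin{equation}\label{eq:contract}
\|\prox_{\alpha g}(x-\alpha\nabla h(x)-\alpha e)-\hat x\|\le\|w-\alpha e\|,\qquad \|w\|\le(1-\alpha L)\rho,
\end{equation}
where $w=(1-2\alpha L)(x-\hat x)-\alpha(\nabla h(x)-\nabla h(\hat x))$.

Let $s$ be the first $t<T$ with $V(z_t)>\phi(z_0)+\frac12$, or $s=T$ if there is none. For $t<s$, \eqref{eq:contract} gives $V(z_{t+1})\le V(z_t)-L\rho_t^2+L\|w_t-\alpha e_t\|^2$. Expanding the square and summing, we get
\[
V(z_s)+\underbrace{\alpha L^2\sum_{t<s}\rho_t^2}_{A}\ \le\ \phi(z_0)-\underbrace{2\alpha L\sum_{t<s}\langle w_t,e_t\rangle}_{X}+\underbrace{\alpha^2L\sum_{t<s}\|e_t\|^2}_{W}.
\]
Since $L\rho_t^2\le\Lambda$ for $t<s$, the term $X$ is a sum of square-integrable martingale differences. Also $\E W\le\alpha^2L\sigma^2T\le\theta$. Hence $\E A\le\Lambda$ and
\[
\E X^2\le4\alpha\sigma^2\,\E A\le\frac{4\theta\Lambda}{L\alpha T}\le4\theta^2 .
\]
Markov's inequality now gives
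\[
\mathbb P(s<T)\le\mathbb P\bigl(|X|+W>\tfrac12\bigr)\le6\theta,\qquad
\mathbb P\bigl(t^*<s,\ L\rho_{t^*}>\tfrac\eta5\bigr)\le\frac{25\,\E A}{\alpha T\eta^2}\le25\theta .
\]

Outside these two events, $x=z_{t^*}$ has $V(x)\le\phi(z_0)+\frac12$ and $L\rho\le\eta/5$. By \eqref{eq:contract} with $e=0$ and stepsize $1/(2L)$, the candidate $z$ has $\|z-\hat x\|\le\rho/2$. So $u=2L(x-z)-\nabla h(x)\in\partial g(z)$ satisfies $\|u+\nabla h(\hat x)\|\le4L\rho$. It follows that $R(z)\le5L\rho\le\eta$ and
\[
\phi(z)\le\phi(\hat x)+\langle u+\nabla h(\hat x),z-\hat x\rangle+\tfrac L2\|z-\hat x\|^2\le V(x)+3L\rho^2\le\phi(z_0)+1,
\]
where the last step uses $\eta\le1\le L$. Thus $z$ is accepted.
\end{proof}

\begin{lemma}\label{lem:storm}
Under Assumption~\ref{as:mss}, a PStorm trial with $\alpha T\ge\Lambda/(\theta\eta^2)$ is rejected with probability at most $50\theta$.
\end{lemma}

\begin{proof}
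By Jensen's inequality, $L$ is valid on all of $\dom g$. Put $G_t=(z_t-z_{t+1})/\alpha$, $A=\alpha\sum_{t<T}\|G_t\|^2$ and $W=\alpha\sum_{t<T}\|e_t\|^2$. Summing Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:path}
\max_{t\le T}\phi(z_t)\le\phi(z_0)+W,\qquad A\le4(\Lambda-1+W),\qquad \alpha\sum_{t<T}R(z_{t+1})^2\le8A+2W .
\end{equation}
With $b(z)=\Delta(z,\zeta_{t+1})-\nabla h(z)$, we have $e_{t+1}=(1-\mu)e_t+\mu b(z_{t+1})+(1-\mu)(b(z_{t+1})-b(z_t))$. The last two terms have conditional mean zero, so
\[
\E\|e_{t+1}\|^2\le(1-\mu)\E\|e_t\|^2+2\mu^2\sigma^2+2\alpha^2L^2\,\E\|G_t\|^2 .
\]
These moments are finite, by induction and Lemma~\ref{lem:step}, and $\E\|e_0\|^2\le\sigma^2/T$. Sum over $t<T$ and multiply by $\alpha/\mu$. The choices of $\alpha$ and $\mu$, with $\sigma\le L$ and $\alpha T\ge1$, give
\[
\E W\le\frac{\alpha\sigma^2}{\mu T}+2\alpha\mu\sigma^2T+\frac{2\theta}{\Lambda}\E A\le\theta+2\theta+8\theta(1+\E W).
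\]
As $\theta\le1/100$, we obtain $\E W\le12\theta$ and $\E(8A+2W)\le32\Lambda$. By \eqref{eq:path} and Markov's inequality, the value test fails with probability at most $12\theta$. The residual test fails with probability at most $32\Lambda/(\alpha T\eta^2)\le32\theta$.
\end{proof}

\begin{theorem}[Overall Stochastic Complexity]\label{thm:stoch}
Let Assumptions~\ref{as:smooth}--\ref{as:var} and \eqref{eq:tol} hold, and let $\delta\in(0,1)$. Algorithm~\ref{alg:main} with Algorithm~\ref{alg:inner} returns an $\epsilon$-stationary pair almost surely. With probability at least $1-\delta$ it uses
\[
\tO(\delta^{-1}\epsilon^{-q})\ \text{ stochastic oracle calls}\quad\text{and}\quad \cO(\log^2\epsilon^{-1}+\log\delta^{-1})\ \text{ full evaluations}.
\]
For stochastic proximal gradient, $q=5$ with deterministic constraints and $q=7$ with stochastic constraints. For PStorm under Assumption~\ref{as:mss}, the exponents are $q=4$ and $q=5$, respectively.
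\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sum}(iii), $L=\tO(\epsilon^{-1})$. Likewise $\sigma=\cO(1)$ if $\sigma_c=0$, and $\sigma=\cO(\epsilon^{-1})$ otherwise. The condition $\alpha T\ge\Lambda/(\theta\eta^2)$ holds once $T$ exceeds a threshold of order
\[
\tO(L\eta^{-2}+L\sigma^2\eta^{-4})\ \text{ for stochastic proximal gradient},\qquad
\tO(L\eta^{-2}+L\sigma\eta^{-3})\ \text{ for PStorm}.
\]
Replacing $\beta_k$ by $\bar\beta$ gives one deterministic threshold $T^*=\tO(\epsilon^{-q})$ for all $k$. Let $p^*$ be the least $p$ with $T_p\ge T^*$.

To reach $p^*+j$, the counter needs successive rejections at $p^*,\dots,p^*+j-1$. Each pair $(k,p)$ is tried at most once, and there are at most $\bar K^j$ ways to assign outer iterations to these rejections. By Lemma~\ref{lem:sgd} or~\ref{lem:storm} and successive conditioning, the probability of reaching $p^*+j$ is at most $(50\theta\bar K)^j\le r^{-j}$. This proves almost sure termination.

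Take $j=\lceil\log_r\delta^{-1}\rceil$. With probability at least $1-\delta$ the counter stays below $p^*+j$. A trial makes $\cO(T_p)$ oracle calls, so the total is $\cO(\bar K\sum_{p<p^*+j}T_p)=\cO(\bar KT^*/\delta)$. At most $\bar K$ trials are accepted and at most $p^*+j$ are rejected. Each needs $\cO(1)$ full evaluations.
\end{proof}

These bounds imply the orders stated in \cite[Theorem 5.13 and its corollary]{LO}, including the count $\cO(\log\epsilon^{-1}\log(\delta^{-1}\epsilon^{-1}))$ of full evaluations. Monotonicity of the PStorm output, which is assumed there, is not needed.

If $p$ is instead reset to zero for each $k$, the proof gives the same sample bounds and $\cO(\bar K\log(\delta^{-1}\epsilon^{-1}))$ full evaluations. This is also the product formed in \cite{LO}. The figure printed there has one logarithm fewer because it takes the outer bound to be $\cO(\log\epsilon^{-1})$, whereas \cite[Theorem 5.3]{LO} gives $\cO(\log^2\epsilon^{-1})$.

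\section{Conclusion}
Under the regularity assumption, the adaptive penalty rule makes the constraint violations summable. All subproblems then share one bounded amount of descent, and the $\cO(\epsilon^{-3})$ bound follows from the usual estimate for a single proximal gradient step. The argument uses only the boundedness of the multipliers, so it applies to any safeguarded dual update. For the same reason, it does not explain the practical advantage of full dual steps reported in \cite{LO}.

\appendix
\section{Counterexamples}
These examples justify the corrections listed in the Introduction. The proofs above do not use them.

\begin{example}[The printed stepsize can cycle]\label{ex:step}
Let $\chi$ be smooth and compactly supported, with $\chi(v)=v^2$ on $[-1,1]$. For $H\ge1$ and $x=(u,v,w)$, take $f=0$ and
\[
c(x)=u+w+\chi(v)\bigl(\tfrac12-\tanh w\bigr),\qquad
g(x)=\begin{cases}(H+1)^2|u-H|,&|v|\le1,\\ \infty,&|v|>1.\end{cases}
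\]
Assumption~\ref{as:smooth} holds with constants independent of $H$. The inequality in Assumption~\ref{as:reg} holds on all of $\dom g$ with $\nu=1/20$, as one coordinate shows in each of three cases.
\begin{itemize}
\item If $|v|\le\frac12$ or $|w|\ge\frac14$, then $\partial_wc\ge\max\{1-v^2,\tanh^2w\}\ge\frac1{20}$, and $g$ does not depend on $w$.
\item Otherwise, if $c\ge0$, then $\partial_vc=v(1-2\tanh w)$ has the sign of $v$ and modulus at least $\frac14$. The $v$-component of a subgradient of $g$ is zero or has that same sign.
\item In the remaining case $u<\frac14<H$. Subgradients then have a negative $u$-component, whereas $-c\,\partial_uc=|c|$.
\end{itemize}
Start from $x_1=(-\frac12,1,0)$, $y_1=0$, $\beta_1=1$, so that $c(x_1)=0$. The constant $L_1\ge1$ of \cite[Lemma 5.4]{LO} does not depend on $H$, and we may take $H=2L_1$. The first step of size $1/L_1$ leads to $(H,1,0)$. At $(H,\pm1,0)$ we have $\nabla h_1=(H+\frac12)(1,\pm1,0)$, and the next point is $(H,\mp1,0)$. The residual stays at least $H+\frac12>\eta_1$, so the first subproblem never ends.
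\end{example}

\begin{example}[Exact monotonicity can prevent termination]\label{ex:mono}
Let $n=1$, $c=0$, $g=0$ and $x_1=0$. Let $f$ satisfy Assumption~\ref{as:smooth}, equal $x^2/2$ on $[-1,1]$, and have a negative minimum elsewhere. Take $\nabla f(x,\xi)=f'(x)+\xi$ with $\xi$ uniform on $[-1,1]$. For any $\alpha\in(0,1]$, the iterates $z_{t+1}=(1-\alpha)z_t-\alpha\xi_t$ stay in $[-1,1]$ and are almost surely nonzero for $t\ge1$. An exact step of size at most $\frac12$ keeps them nonzero. The test $f(z)\le f(x_1)$ can therefore be passed only when $t^*=0$. With $T_0=4$ and $r=2$, the probability of ever passing is at most $\sum_p1/T_p=\frac12$.
\end{example}

\begin{example}[A stochastic iterate need not have a small residual]\label{ex:res}
Let $n=1$, $f=0$, $c=0$, $g(x)=|x|$, $x_1=1$ and $\eta_1<1$, with gradient noise uniform on $[-10,10]$. The residual equals $1$ at every nonzero point. For any stepsize, $z_{t+1}=0$ requires $|z_t-\alpha\xi_t|\le\alpha$, which has conditional probability at most $1/10$. If the candidate is $z_{t^*}$ itself, the first $p$ trials all fail with probability at least $0.9^p$. For $r=2$ they cost at least $2^p-1$ samples. Since $0.9^6>\frac12$, confidence $1-\delta$ requires $\Omega(\delta^{-6})$ samples at fixed $\epsilon$, which rules out a bound of order $\delta^{-2}$.
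\end{example}

\end{document}
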